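# Nonuniform ℓ₁-Recovery of *s* Separated Spikes from *O(s)* Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many Fourier coefficients ℓ₁-minimization needs to recover, with probability $1-p$, all signals carried by an arbitrary fixed set of $s$ points in a torus of fixed dimension $d$. If the points are $\Delta$-separated and $p\le1/2$, then $O(s\log(1/p))$ frequencies of size $O(1/\Delta)$ suffice, when drawn from a specially designed distribution that does not depend on the points. This number is independent of $\Delta$. Its order is optimal when $s\ge2$ and $sΔ^d\le p\le1/2$, for real as well as complex amplitudes. In particular, for fixed $p$, it is enough to use $O(s)$ rows of the discrete Fourier transform of any length $N$, instead of the classical $O(s\log N)$. For the real characters of the Walsh–Hadamard transform, the optimal order is $s\log(N/s)$ when $s/N\le p\le1/2$.

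Nous étudions le nombre de coefficients de Fourier nécessaires à la minimisation ℓ₁ pour reconstruire, avec probabilité $1-p$, tous les signaux portés par un ensemble fixé de $s$ points d'un tore de dimension fixée $d$. Si les points sont $\Delta$-séparés et si $p\le1/2$, il suffit de $O(s\log(1/p))$ fréquences de taille $O(1/\Delta)$, tirées selon une loi convenable qui ne dépend pas des points. Cet ordre est optimal pour $s\ge2$ et $sΔ^d\le p\le1/2$, que les amplitudes soient réelles ou complexes. À $p$ fixé, $O(s)$ lignes de la transformée de Fourier discrète suffisent donc, quelle que soit sa longueur $N$. Pour la transformée de Walsh–Hadamard, l'ordre optimal est $s\log(N/s)$ lorsque $s/N\le p\le1/2$.

---

The subject of this note is the recovery of a sparse measure $\mu$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ from a few Fourier coefficients $\widehat\mu(\omega)=\int e(-\omega\cdot t)\,d\mu(t)$, where $e(x):=e^{2\pi ix}$. The standard method is the convex program

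$$(\mathrm P_1)\qquad \text{minimize }\ |\nu|(\mathbb T^d)\quad\text{subject to }\ \widehat\nu(\omega)=\widehat\mu(\omega),\ \ \omega\in\Omega .$$

On the grid $(N^{-1}\mathbb Z/\mathbb Z)^d$, this is ℓ₁-minimization with a partial discrete Fourier matrix. The program recovers all measures carried by a finite set $S$ exactly when the *null space property* relative to $S$ holds, that is,

$$|\nu|(S)<|\nu|(\overline S)\quad\text{for all }\nu\ne0\text{ with }\widehat\nu|_\Omega=0, \tag{1}$$

where $\overline S$ is the complement of $S$. One may ask for (1) over real or over complex measures. Foucart and Gribonval [9] proved that, for any real matrix, the real and complex null space properties relative to a set coincide. We ask how small $\Omega$ can be. The setting is *nonuniform*: $\Omega$ is drawn without knowledge of $S$, and (1) must hold with probability at least $1-p$ for each fixed $S$ of size at most $s$.

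Let us recall what is known for $d=1$ and fixed $p$. Candès, Romberg and Tao [3] recover a fixed vector of length $N$ from $O(s\log N)$ uniformly random frequencies, and they use a Dirac comb to show that uniform sampling needs the logarithm. Off the grid, for spikes at mutual distance at least $\Delta$, one can use all frequencies up to $2/\Delta$ when $\Delta$ is small [2]. For random signs, one can use $O(s\log s\log(1/\Delta)+\log^2(1/\Delta))$ of them [14]. The more general results of [13] also carry logarithmic factors. Gaussian matrices need about $2s\log(N/s)$ rows when $s\ll N$ [8], and the Gaussian threshold extends to a class of structured matrices [15]. The recent linear bound of [4] concerns random supports and a fixed proportion of all $N$ frequencies.

Only $O(s)$ frequencies are needed for nonnegative amplitudes [6], or if $(\mathrm P_1)$ is replaced by Prony's method. For signed amplitudes, the published result closest to ours seems to be that of Barvinok, Lee and Novik [1]. They construct symmetric polytopes of dimension $s^{1+o(1)}$, with arbitrarily many vertices, in which most sets of $s$ vertices span faces.

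We shall see that a suitable distribution of frequencies removes all logarithms in $s$, $N$ and $\Delta$, for all amplitudes at once and within the bandwidth $O(1/\Delta)$ (Theorem 1). The remaining factor $\log(1/p)$ is necessary when $s\ge2$ and $p\ge s\Delta^d$ (Theorem 2). For Walsh characters, no choice of frequencies removes the factor $\log(N/s)$ (Theorem 3).

For vectors, $|\cdot|$ is the maximum norm, or the induced distance to $0$ on a torus, and $\langle x\rangle:=1+|x|$. A set is $\Delta$-separated if its points are at mutual distance at least $\Delta$. The spectrum of a function is the support of its Fourier transform.

**Theorem 1.** Given $d\ge1$ and $\eta>0$, there are constants $C,c>0$ with the following property. Let $s\ge1$, $0<s\Delta^d\le1$ and $0<p\le1/2$. There is a random set $\Omega\subseteq\mathbb Z^d\cap[-C/\Delta,C/\Delta]^d$, always satisfying
$$\#\Omega\le C\,s\log(1/p),$$
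such that, for each $\Delta$-separated set $S\subset\mathbb T^d$ with $1\le\#S\le s$, with probability at least $1-p$ all complex measures $\nu$ satisfy

$$|\nu|(S)\le\int_{\overline S}\rho(t)\,d|\nu|(t)+\|\widehat\nu|_\Omega\|_2,\qquad \rho(t):=1-c\min\Big\{(s\Delta^d)^\eta,\ \frac{\operatorname{dist}(t,S)^2}{\Delta^2}\Big\}. \tag{2}$$

In particular, (1) then holds, and $(\mathrm P_1)$ recovers every complex measure carried by $S$.

Every subset of the grid is $1/N$-separated, so the theorem covers all supports for the discrete Fourier transform.

The idea is to let the dual certificate have many secondary peaks of height just below one. Those attached to a given spike lie along a Bohr set, and their heights are values of a single smooth bump on an auxiliary torus $\mathbb T^D$ of fixed dimension. They can therefore all be controlled by $D+d+1$ linear conditions. Spikes whose Bohr sets collide need narrower bumps, but they are rare enough for the extra frequencies to be subsampled. The correction of values and gradients follows [2], and Lemma 1 adapts the hashing in stages used in sparse Fourier algorithms [11].

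We fix $D:=\max\{d+8,\lceil2/\eta\rceil\}$ and $n_0:=4\lceil s^{1/D}\rceil$, so that $s\le n_0^D\le8^Ds$. Unless otherwise indicated, constants depend only on $d$ and $D$.

**Lemma 1.** Let $G$ be $\mathbb F_2^n$, or $\mathbb F_q^D$ with $q$ prime. Given $k\ge1$ and $\varepsilon,\delta\in(0,1/2]$, there is a random set $\Gamma$ of characters of $G$ with
$$\#\Gamma\le Ck\varepsilon^{-2}\log\Big(2+\frac{\#G}{k\delta}\Big)$$
and with the following property. For each $E\subseteq G$ with $\#E\le k$, with probability at least $1-\delta$ there is a linear map $T:\mathbb R^G\to\mathbb R^G$ such that every $Tf$ has spectrum in $\Gamma$ and
$$\|Tf-f\mathbf 1_E\|_\infty\le\varepsilon\|f\|_\infty .$$
For $G=\mathbb F_2^n$, the constant $C$ is absolute.

*Proof.* For every $B\ge1$, there is a random positive definite function $\varphi:G\to[0,1]$ such that $\varphi(0)=1$, $\mathbb E\varphi(x)\le1/B$ for $x\ne0$, and $\varphi^2$ has at most $CB$ frequencies. On $\mathbb F_2^n$, take the indicator of the common kernel of $\lceil\log_2B\rceil$ independent uniform linear forms. On $\mathbb F_q^D$, put $L:=\lceil B^{1/D}\rceil$. If $L>q$, take $\varphi=\mathbf 1_{\{0\}}$. Otherwise, with independent uniform $a_1,\dots,a_D\in G$, take
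$$\varphi(x):=\prod_{r=1}^D\Big|\frac1L\sum_{l=0}^{L-1}e(l\,a_r\cdot x/q)\Big|^2 .$$
Its mean is $L^{-D}$ for $x\neq0$, and its square has at most $(4L)^D$ frequencies.

We first describe one stage. Take $B:=8k/\varepsilon$ and
$$E^*:=\Big\{y\in E:\sum_{y'\in E\setminus\{y\}}\varphi(y-y')\le1\Big\}.$$
The numbers $\varphi(x-y)$ are inner products of unit vectors. The Gram matrix of those indexed by $E^*$ has row sums at most $2$, hence norm at most $2$. Thus $\sum_{y\in E^*}\varphi(x-y)^2\le2$ for every $x$. The sum $\sum_{y\in E^*}\varphi(x-y)^2f(y)$ differs from $f(x)\mathbf 1_E(x)$ by at most $Z(x)\|f\|_\infty$, where
$$Z(x):=\mathbf 1_{E\setminus E^*}(x)+\sum_{y\in E^*\setminus\{x\}}\varphi(x-y)^2 .$$
We have $0\le Z(x)\le3$ and $\mathbb EZ(x)\le2k/B=\varepsilon/4$, so that $\mathbb E\exp(Z(x)/3)\le\exp(\varepsilon/6)$. Averaging $R$ independent copies gives a linear map $T'$ and a set $E'$, on which the average of the $Z$'s exceeds $\varepsilon$, such that

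$$|T'f-f\mathbf 1_E|\le\begin{cases}3\|f\|_\infty&\text{on }E',\\ \varepsilon\|f\|_\infty&\text{off }E',\end{cases}\qquad\qquad \mathbb E\,\#E'\le\#G\,\exp(-R\varepsilon/6). \tag{3}$$

Now run independent stages $i=0,1,\dots$, as long as $k_i\ge1$, with
$$k_i:=\frac{k}{72^i},\qquad\varepsilon_i:=\frac{\varepsilon}{2\cdot6^i},\qquad R_i:=\Big\lceil\frac6{\varepsilon_i}\log\Big(2+\frac{2^{i+1}\#G}{\delta k_{i+1}}\Big)\Big\rceil .$$
Starting from $E_0:=E$, stage $i$ is applied to $E_i$ and produces $T_i$ and $E_{i+1}$. By (3) and Markov's inequality, with probability at least $1-\delta$ we have $\#E_i\le k_i$ throughout, so the last set produced is empty.

Put $f_0:=f$, $f_{i+1}:=f_i\mathbf 1_{E_i}-T_if_i$ and $Tf:=\sum_iT_if_i$. Then $\|f_i\|_\infty\le3^i\|f\|_\infty$, and
$$\|f\mathbf 1_E-Tf\|_\infty=\Big\|\sum_if_{i+1}\mathbf 1_{G\setminus E_{i+1}}\Big\|_\infty\le\sum_i\varepsilon_i3^i\|f\|_\infty\le\varepsilon\|f\|_\infty .$$
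The union $\Gamma$ of the spectra of all the functions $\varphi^2$ does not depend on $E$. Its size is at most $C\sum_iR_ik_i/\varepsilon_i$, which gives the stated bound. □

We fix a smooth even real function $\psi$, compactly supported in $(-1,1)^D$, with $\psi(0)=1$ and $|\psi(z)|\le1-c\min\{1,|z|^2\}$. Let $\mathcal B:=\{\psi,z_1\psi,\dots,z_D\psi\}$. Whenever a point of $\mathbb T^D$ is dilated, it is represented in $[-1/2,1/2)^D$. The symbol $\partial^r$ stands for any partial derivative of order $r$.

**Lemma 2.** Given $K\ge1$ and $\varepsilon>0$, there is a random set $\Gamma\subset\mathbb Z^D$ with $\#\Gamma\le C(K,\varepsilon)\,s$ and with the following property. Consider finitely many points $\theta_j\in\mathbb T^D$ and scales $n_j\ge n_0$ such that the cubes $\{|\theta-\theta_j|<1/n_j\}$ are disjoint and

$$\sum_j(n_j/n_0)^{D-1}\le Ks. \tag{4}$$

For $b\in\mathcal B$, put $b_j(\theta):=b(n_j(\theta-\theta_j))$. With probability at least $7/8$, there are real trigonometric polynomials $\widetilde b_j$ with spectrum in $\Gamma$ such that

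$$\sum_j|\partial^r(\widetilde b_j-b_j)(\theta)|\le\varepsilon n_0^r\qquad\text{for all }\theta\in\mathbb T^D,\ b\in\mathcal B,\ 0\le r\le2. \tag{5}$$

*Proof.* Let $F=\sum_j\sigma_jb_j$ with $\sigma_j\in[-1,1]$. We construct a linear map $F\mapsto\widetilde F$, independent of $b$ and $\sigma$, such that $\widetilde F$ is real, has spectrum in $\Gamma$, and satisfies $\|\partial^r(\widetilde F-F)\|_\infty\le\varepsilon n_0^r$. Maximizing over $\sigma$ then gives (5).

Let $\zeta$ be a smooth even real function, equal to $1$ on $[-1,1]^D$ and supported in $[-2,2]^D$. Let $Q_m$ be the trigonometric polynomial with coefficients $\zeta(\gamma/m)$. It is the periodization of $m^D\check\zeta(m\,\cdot)$, where $\check\zeta$ is a Schwartz function. For $i\ge1$, set
$$m_i:=2^in_0,\qquad\lambda_i:=2^{i/(2D)},\qquad F_i:=(Q_{m_i}-Q_{m_i/2})*F.$$
The bumps have disjoint supports, so $\|F_i\|_\infty\le C$. We claim that

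$$|F_i|\le C8^{-i}\quad\text{outside}\quad X_i:=\bigcup_{j:\ n_j>m_i/\lambda_i}\{|\theta-\theta_j|\le2\lambda_i/m_i\}. \tag{6}$$

Indeed, the sum of the bumps with $n_j\le m_i/\lambda_i$ has derivatives of order $6D$ bounded by $C(m_i/\lambda_i)^{6D}$. Before periodization, the kernel defining $F_i$ has vanishing moments of all orders. By Taylor's formula, these bumps contribute at most $C\lambda_i^{-6D}=C8^{-i}$. The other bumps are supported at distance at least $\lambda_i/m_i$ from any point outside $X_i$, and the decay of the kernel gives the same bound.

Choose a prime $q\in(8m_i,16m_i]$, and identify the grid $G_i:=(q^{-1}\mathbb Z/\mathbb Z)^D$ with $\mathbb F_q^D$. By (4), $X_i$ consists of at most $Ks(\lambda_i2^{-i})^{D-1}$ cubes. Each contains at most $(65\lambda_i)^D$ grid points. Hence
$$\#(X_i\cap G_i)\le k_i:=65^DKs\,2^{-i(D-2)}.$$
If $k_i<1$, put $T_i:=0$. Otherwise, obtain $T_i$ from Lemma 1, applied to $X_i\cap G_i$ with parameters $k_i$, $8^{-i}$ and $2^{-i-3}$. All these applications succeed with probability at least $7/8$. Since $q^D\le Cs2^{iD}$ and $D\ge9$, level $i$ uses at most
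$$Ck_i64^i\,i\le CKs\,i\,2^{-i}$$
characters. In both cases, (6) shows that $T_i(F_i|_{G_i})$ is within $C8^{-i}$ of $F_i$ on $G_i$.

We return to the torus through
$$I_ig(\theta):=q^{-D}\sum_{x\in G_i}g(x)\,Q_{2m_i}(\theta-x).$$
Since $q>8m_i$, this map does not increase the number of frequencies, and $I_i(F_i|_{G_i})=F_i$. The decay of the kernel gives $\|\partial^rI_ig\|_\infty\le Cm_i^r\|g\|_\infty$. For an integer $i_0\ge1$, define
$$\widetilde F:=Q_{m_{i_0}}*F+\sum_{i>i_0}I_iT_i(F_i|_{G_i}).$$
The sum is finite, and for $r\le2$,
$$\|\partial^r(\widetilde F-F)\|_\infty\le C\sum_{i>i_0}8^{-i}m_i^r\le C2^{-i_0}n_0^r.$$
We choose $i_0$ so that $C2^{-i_0}\le\varepsilon$. The frequencies used do not depend on the $\theta_j$ or the $n_j$, and there are at most $(4m_{i_0}+1)^D+CKs$ of them. □

We now send the spikes to $\mathbb T^D$. Let $N:=\lceil1/\Delta\rceil$, choose representatives $t_j\in\mathbb R^d$ of the points of $S$, and put $u_j:=Nt_j$. The points $u_j+\ell$, $\ell\in N\mathbb Z^d$, are $1$-separated. Let $\alpha$ be a $D\times d$ matrix with independent entries uniform on $\{0,1/N,\dots,(N-1)/N\}$. For $\ell\in\mathbb Z^d$, we regard $\alpha\ell$ as a point of $\mathbb T^D$.

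**Lemma 3.** There is a constant $K$ such that the following holds with probability at least $3/4$. First,

$$|\alpha\ell|\ge N^{-d/D}/6\qquad\text{for all }\ell\in\mathbb Z^d\setminus N\mathbb Z^d. \tag{7}$$

Second, there are scales $n_j\ge n_0$ satisfying (4) such that, for all $j,j'$ and $\ell\in\mathbb Z^d$, with $U:=u_j-u_{j'}-\ell$,

$$n_j|\alpha\ell|\ge4/\langle U\rangle\ \text{ if }\ell\notin N\mathbb Z^d,\qquad\qquad n_{j'}\le n_j\langle U\rangle\ \text{ if }\ell\in N\mathbb Z^d. \tag{8}$$

*Proof.* If $\ell$ has order $h$ in $(\mathbb Z/N\mathbb Z)^d$, then $\alpha\ell$ is uniform on $(h^{-1}\mathbb Z/\mathbb Z)^D$. Distinguishing the cases $xh<1$ and $xh\ge1$, we get

$$\mathbb P(0<|\alpha\ell|\le x)\le(3x)^D. \tag{9}$$

If $\alpha$ is not injective on $(\mathbb Z/N\mathbb Z)^d$, it annihilates an element of prime order. This has probability at most $\sum_{q\text{ prime}}q^{d-D}<1/200$. By (9) and a union bound, (7) therefore fails with probability at most $1/200+2^{-D}<1/8$.

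Define
$$n_j':=\max\Big\{n_0,\ \max_{j',\ \ell:\,\alpha\ell\ne0}\frac4{|\alpha\ell|\,\langle u_j-u_{j'}-\ell\rangle}\Big\},\qquad n_j:=\max_{j',\ \ell\in N\mathbb Z^d}\frac{n'_{j'}}{\langle u_j-u_{j'}-\ell\rangle}.$$
When (7) holds, the first part of (8) follows from $n_j\ge n_j'$. The second follows from $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$.

For fixed $j,j',\ell$, let $Y:=4/(n_0|\alpha\ell|\langle U\rangle)$, with $Y:=0$ if $\alpha\ell=0$. By (9), $\mathbb P(Y\ge y)\le(12/(n_0\langle U\rangle y))^D$. Hence $\mathbb E[Y^{D-1}\mathbf 1_{Y>1}]\le Cn_0^{-D}\langle U\rangle^{-D}$. Summing over $j'$ and $\ell$ gives
$$\mathbb E(n_j'/n_0)^{D-1}\le1+Cs\,n_0^{-D}\le C.$$
Separation and $D-1>d$ also give $\sum_jn_j^{D-1}\le C\sum_j(n_j')^{D-1}$. By Markov's inequality, (4) holds with probability at least $7/8$ for a suitable $K$. □

*Proof of Theorem 1.* It suffices to treat $p=1/2$, since we can then take the union of $\lceil\log_2(1/p)\rceil$ independent copies of $\Omega$.

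Let $W\ge2$ and $\varepsilon>0$ be constants to be chosen, and put $\tau:=\varepsilon+1/W$. In this proof, constants written $C$ or $c$ do not depend on them. Draw $\Gamma$ as in Lemma 2, independently of $\alpha$ and with the constant $K$ of Lemma 3. Set
$$\Omega:=\{N\xi:\ \xi\in\alpha^\top\gamma+\mathbb Z^d\text{ for some }\gamma\in\Gamma,\ \ |\xi|\le W\}\subset\mathbb Z^d.$$
This set does not depend on $S$. It lies in $[-2W/\Delta,2W/\Delta]^d$ and has at most $(2W+1)^d\,\#\Gamma$ elements.

Assume the conclusions of Lemma 3. If $(j',\ell)\ne(j,0)$ and $|u_j-u_{j'}-\ell|<1$, then separation forces $\ell\notin N\mathbb Z^d$. Applying (8) to $(j,j',\ell)$ and to $(j',j,-\ell)$, we obtain

$$|\alpha\ell|>1/n_j+1/n_{j'}\qquad\text{whenever }(j',\ell)\ne(j,0)\text{ and }|u_j-u_{j'}-\ell|<1. \tag{10}$$

It follows that, for each $\theta\in\mathbb T^D$,

$$\text{the points }u_j+\ell,\text{ indexed by the pairs }(j,\ell)\text{ with }|\theta+\alpha\ell|<1/n_j,\text{ are }1\text{-separated.} \tag{11}$$

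Let $x_j\in\mathbb Z^d$ be the integer part of $u_j$, and put $\theta_j:=\alpha x_j$. By (10) with $\ell=x_j-x_{j'}$, the cubes of Lemma 2 are disjoint. Thus (5), (7) and (8) hold together with probability at least $\frac34\cdot\frac78>\frac12$. The rest of the argument is deterministic.

*The candidate polynomials.* Let $\chi$ be the Fourier transform of a smooth even probability density supported in $[-1,1]^d$. For $y=(z,w)\in\mathbb R^D\times\mathbb R^d$, put $\Psi(y):=\psi(z)\chi(w)$. This is a real Schwartz function, and for some $c_0>0$,
$$\Psi(0)=1,\qquad\nabla\Psi(0)=0,\qquad|\Psi(y)|\le1-c_0\min\{1,|y|^2\}.$$

Let $a=(a_j)$ be a family of real affine functions on $\mathbb R^{D+d}$. Write $\|a_j\|$ for the ℓ₁-norm of the coefficients of $a_j$, and $\|a\|:=\max_j\|a_j\|$. On $\mathbb T^D\times\mathbb R^d$, define
$$g_j(\theta,u):=(a_j\Psi)(n_j\theta,Wu),\qquad V(\theta,u):=\sum_j\sum_{\ell\in\mathbb Z^d}g_j(\theta+\alpha\ell,\ u-u_j-\ell).$$
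Each $g_j$ is a linear combination of products $b(n_j\theta)\kappa(Wu)$, with $b\in\mathcal B$ and $\kappa\in\{\chi,w_1\chi,\dots,w_d\chi\}$. Replacing every factor $b(n_j\theta)$ by $\widetilde b_j(\theta+\theta_j)$ turns $V$ into a function $\widetilde V$. It depends linearly on $a$ and satisfies

$$\widetilde V(\theta,u)=\widetilde V(\theta+\alpha\ell,\ u-\ell),\qquad\ell\in\mathbb Z^d. \tag{12}$$

For a Schwartz function $h$, Poisson's formula reads
$$\sum_{\ell\in\mathbb Z^d}e(\gamma\cdot\alpha\ell)\,h(u-\ell)=\sum_{\xi\in\alpha^\top\gamma+\mathbb Z^d}\widehat h(\xi)\,e(\xi\cdot u).$$
The functions $\kappa(W\,\cdot)$ have spectrum in $[-W,W]^d$. Hence $v(t):=\widetilde V(0,Nt)$ is a real trigonometric polynomial with spectrum in $\Omega$.

To estimate $\widetilde V-V$, group its terms according to $x=\ell+x_j$. They are multiples of
$$(\widetilde b_j-b_j)(\theta+\alpha x)\ \kappa\big(W(u-x-(u_j-x_j))\big),\qquad u_j-x_j\in[0,1)^d.$$
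We sum over $j$ using (5), and then over $x$ using the decay of $\kappa$ and its derivatives. This gives

$$|\partial_\theta^r\partial_u^{r'}(\widetilde V-V)|\le C\varepsilon\|a\|\,n_0^rW^{r'},\qquad r+r'\le2. \tag{13}$$

*The behavior near a spike.* For $y=(z,w)$ with $|y|\le1$, write
$$\widetilde V_j(y):=\widetilde V(z/n_j,\ u_j+w/W)=(a_j\Psi)(y)+R_j(y).$$
Let $J$ denote the first-order Taylor polynomial at $0$. We claim that

$$\|JR_j\|\le C\tau\|a\|,\qquad|R_j(y)-JR_j(y)|\le C\tau\|a\|\,|y|^2. \tag{14}$$

The contribution of $\widetilde V-V$ obeys these bounds by (13) and $n_j\ge n_0$. The other contributions are the functions
$$h(y):=g_{j'}(z/n_j+\alpha\ell,\ U+w/W),\qquad U=u_j-u_{j'}-\ell,\quad(j',\ell)\ne(j,0).$$
There are three cases.

- If $|U|<1$, then $h$ vanishes for $|y|\le1$, by (10).
- If $|U|\ge1$ and $n_{j'}\le n_j\langle U\rangle$, then $h$ and its derivatives of order at most two are bounded by $C\|a\|\langle U\rangle^2(W|U|)^{-d-3}$ for $|y|\le1$.
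- If $|U|\ge1$ and $n_{j'}>n_j\langle U\rangle$, then (8) gives first $\ell\notin N\mathbb Z^d$ and then $n_j|\alpha\ell|\ge4/\langle U\rangle$. Thus $h$ vanishes for $|z|<3/\langle U\rangle$. Elsewhere, $|h(y)|\le C\|a\|(W|U|)^{-d-3}$ and $\langle U\rangle^2|y|^2\ge1$.

In all cases, $\|Jh\|$ and $|h(y)-Jh(y)|/|y|^2$ are at most $C\|a\|W^{-1}|U|^{-d-1}$, and they vanish if $|U|<1$. They also vanish unless $|\theta+\alpha\ell|<1/n_{j'}$ for $\theta=0$ or for $\theta=z/n_j$. By (11), the remaining vectors $U$ form two $1$-separated families. Their total contribution is therefore at most $C\|a\|/W$, which proves (14).

*Interpolation.* Given real numbers $\sigma_j$, we impose $J\widetilde V_j=\sigma_j$ for all $j$. Since $J(a_j\Psi)=a_j$, this is the linear system
$$a_j+JR_j=\sigma_j .$$
For small $\tau$, (14) shows that it has a unique solution $a$, depending linearly on $\sigma$. The resulting polynomial thus takes the form $v=\sum_j\sigma_jf_j$, where the $f_j$ are real, have spectrum in $\Omega$, and satisfy $f_j(t_{j'})=\delta_{jj'}$.

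Suppose that all $\sigma_j=\pm1$. Then $\|a\|\le2$ and $\|a_j-\sigma_j\|\le C\tau$. For $|y|\le1$,
$$\widetilde V_j=\sigma_j\Psi+(a_j-\sigma_j)(\Psi-1)+(R_j-JR_j),$$
and the last two terms are at most $C\tau|y|^2$ in absolute value. Hence, for small $\tau$,

$$|\widetilde V_j(y)|\le1-c_0|y|^2/2,\qquad|y|\le1. \tag{15}$$

*The global bound.* Fix $t\in\mathbb R^d$, and put $y_{j,\ell}:=(n_j\alpha\ell,\ W(Nt-u_j-\ell))$.

Suppose first that $|y_{j,\ell}|\le1$ for some pair $(j,\ell)$. By (12), $v(t)=\widetilde V_j(y_{j,\ell})$, so (15) applies. If $\ell\in N\mathbb Z^d$, then $|y_{j,\ell}|\ge\operatorname{dist}(t,S)/\Delta$. If not, (7) gives
$$|y_{j,\ell}|^2\ge n_0^2N^{-2d/D}/36\ge c(s\Delta^d)^{2/D}\ge c(s\Delta^d)^\eta .$$

Suppose next that $|y_{j,\ell}|>1$ for all pairs. In the sum $V(0,Nt)=\sum_{j,\ell}(a_j\Psi)(y_{j,\ell})$, the nonzero terms have $1$-separated centers $u_j+\ell$, by (11). At most one center is at distance less than $1/2$ from $Nt$, and its term has modulus at most $1-c_0+C\tau$. The other terms contribute at most $C/W$. With (13), this yields $|v(t)|\le1-c_0/2$ for small $\tau$.

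We now fix $W$ and $\varepsilon$, in terms of $d$ and $D$ only, so that $\tau$ is small enough. For a suitable $c$ in (2), we have shown that $|v|\le\rho$ for every choice of signs. In other words,

$$\sum_j|f_j(t)|\le\rho(t)\qquad\text{for all }t\in\mathbb T^d. \tag{16}$$

Finally, given a complex measure $\nu$, choose unimodular numbers $\sigma_j$ with $\sigma_j\nu(\{t_j\})=|\nu(\{t_j\})|$, and put $v:=\sum_j\sigma_jf_j$. Then $|v|\le\rho\le1$ by (16), and
$$|\nu|(S)=\int v\,d\nu-\int_{\overline S}v\,d\nu .$$
The spectra of the real polynomials $f_j$ are symmetric subsets of $\Omega$. By the Cauchy–Schwarz inequality and Parseval's identity, $|\int v\,d\nu|\le\|\widehat\nu|_\Omega\|_2$. This is (2). □

The dependence on $p$ came from mere repetition, yet it cannot be improved for $p\ge s\Delta^d$, even without a bound on the frequencies. The proof combines Dirac combs, the theorem of [9], and the volume argument of Danzer and Grünbaum [5] as used in [12].

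**Theorem 2.** Let $s\ge2$ and $s\Delta^d\le p\le1/2$. Let $\Omega\subset\mathbb Z^d$ be a random set with at most $m$ elements. Suppose that, for each $\Delta$-separated set $S$ with $\#S\le s$, Property (1) holds over real measures with probability at least $1-p$. Then
$$m\ge c\,s\log(1/p),$$
where $c>0$ depends only on $d$. If $1/\Delta$ is a power of two, it suffices to make the assumption for sets and measures on the grid $(\Delta\mathbb Z/\mathbb Z)^d$.

*Proof.* Let $h$ and $M$ be the largest powers of two with $2h^d\le s$ and $M^d\le1/p$. Then $hM\le1/\Delta$, so the group $G:=((hM)^{-1}\mathbb Z/\mathbb Z)^d$ is $\Delta$-separated. It lies in the grid when $1/\Delta$ is a power of two. We only use measures on $G$.

The subgroup $H:=(h^{-1}\mathbb Z/\mathbb Z)^d$ has cosets $H_1=H,H_2,\dots,H_{M^d}$. Since $(M^d-1)p<1$, some realization of $\Omega$ has the real null space property relative to all the sets $H\cup H_k$, $k\ge2$. If $M=1$, take one that has it relative to $H$. By translation invariance, the property holds relative to every $H_k\cup H_{k'}$.

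Apply [9, Theorem 1] to the real matrix with rows $\cos(2\pi\omega\cdot t)$ and $\sin(2\pi\omega\cdot t)$, where $\omega\in\Omega$ and $t\in G$. It shows that $\Omega':=\Omega\cup(-\Omega)$ has the complex null space property relative to the same sets.

Fix $\gamma\in\{0,\dots,h-1\}^d$, and put $\Omega_\gamma:=\Omega'\cap(\gamma+h\mathbb Z^d)$. The Fourier coefficients of
$$\mu_k:=\sum_{t\in H_k}e(\gamma\cdot t)\,\delta_t$$
vanish outside $\gamma+h\mathbb Z^d$. The vectors $\mathbf c_k:=\widehat\mu_k|_{\Omega_\gamma}$ are nonzero by the null space property, so $\#\Omega_\gamma\ge1$. Consider the polytope $P:=\operatorname{conv}\{\pm\mathbf c_k\}$ in its real span, whose dimension is at most $2\,\#\Omega_\gamma$.

The translates $\mathbf c_k+P$ have disjoint interiors. Otherwise, we could write $\mathbf c_k-\mathbf c_{k'}=\sum_i\lambda_i\mathbf c_i$ with $k\ne k'$ and $\sum_i|\lambda_i|<2$. The measure $\sum_i\lambda_i\mu_i$ would then have the same data on $\Omega'$ as $\mu_k-\mu_{k'}$ and a smaller norm, which is impossible.

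All these translates lie in $2P$. Comparing volumes gives $M^d\le4^{\#\Omega_\gamma}$. Summing over $\gamma$, we obtain
$$2m\ge h^d\max\Big\{1,\ \frac d2\log_2M\Big\}.$$
The result follows from $2(2h)^d>s$ and $(2M)^d>1/p$. □

Every finite abelian group with $d$ generators embeds in $\mathbb T^d$, and all its characters come from $\mathbb Z^d$. Theorem 1 therefore applies to it, with a constant depending on $d$. The groups whose characters are all real are the groups $\mathbb F_2^n$, and for them the answer is different.

**Theorem 3.** Let $N=2^n$, $s\ge1$ and $s/N\le p\le1/2$. Let $m$ be the least integer for which some random set of at most $m$ rows of the $N\times N$ Walsh–Hadamard matrix has, for each $S$ with $\#S\le s$, the null space property relative to $S$ with probability at least $1-p$. Then, with absolute constants,
$$c\,s\log(N/s)\le m\le C\,s\log(N/s).$$

*Proof.* Apply Lemma 1 with $E=S$, $k=s$, $\varepsilon=1/4$ and $\delta=p$. If a real vector $\mathbf u$ is orthogonal to the characters in $\Gamma$, then $\langle T(\operatorname{sgn}\mathbf u),\mathbf u\rangle=0$. Hence $\|\mathbf u_S\|_1\le\|\mathbf u\|_1/4$. This proves the upper bound.

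For the lower bound, let $S$ be a subspace with $s/2<\#S\le s$, and put $r:=\dim S^\perp=\log_2(N/\#S)$. We show that any $\Omega$ with the null space property relative to $S$ has at least $r+1$ elements in each coset $\gamma+S^\perp$.

If it has none, then $(-1)^{\gamma\cdot x}\mathbf 1_S(x)$ is a null vector carried by $S$. If it has between $1$ and $r$, we may assume that $\gamma$ is one of them. Their differences with $\gamma$ span a proper subspace of $S^\perp$, so they are all orthogonal to some $y\notin S$. Then
$$(-1)^{\gamma\cdot x}\big(\mathbf 1_S(x)-\mathbf 1_{S+y}(x)\big)$$
is a null vector with equal mass on $S$ and on $\overline S$. Both cases contradict (1). There are $\#S$ cosets, so $\#\Omega\ge(r+1)\,\#S$. □

**Remark.** On the grid $(N^{-1}\mathbb Z/\mathbb Z)^d$, Inequality (2) is a robust null space property with constant $\rho=1-c(s/N^d)^\eta$. By [10, Theorem 4.20], it gives stable recovery with an amplification factor $O((N^d/s)^\eta)$, for any fixed $\eta>0$. Some growth is unavoidable, because a bounded factor requires on the order of $s\log(N^d/s)$ linear measurements for any decoder [7]. Our constants are large, and we have not tried to make them practical.

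**Remark.** If a measure $\nu$ with values in a finite-dimensional normed space satisfies $\widehat\nu|_\Omega=0$, then $\nu(\{t_j\})=-\int_{\overline S}f_j\,d\nu$. Thus (16) gives (1) for such measures too. The frequencies of Theorem 1 therefore recover jointly sparse signals, for any number of channels and any norm across the channels.

**Remark.** We do not know the optimal number of frequencies when $p$ is much smaller than $s\Delta^d$, a range that includes uniform recovery. Nor do we know whether the lower bound of Theorem 3 persists when the support is uniformly random.
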